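# Exact Error Exponents for Lasso Feature Selection Under a Non-linear Link

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian features, the Lasso can select the right features even when the response is a non-linear function of a linear index. We determine how fast its failure probability can decay under the best possible tuning. We assume Gaussian noise, the strong irrepresentable condition and, except in one extension, a fixed number of features.

For every link whose response has four moments and is correlated with the index, we find the logarithm of the failure probability up to constant factors. The decay is exponential if and only if the response is sub-Gaussian. For a class of superlinear links we also find the constant. A polynomial of degree $m\ge2$ that is correlated with the index gives $\exp(-(C+o(1))n^{2/(m+1)})$, with $C$ explicit. For links in this class and uncorrelated features, the Lasso attains the minimax exponent among all methods that use only the least squares statistics. We also find the exact polynomial exponent, as an upper limit, for every non-constant monotone link.

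## 1. Introduction

A feature selection method is consistent if its probability of choosing the wrong features tends to zero. How fast this happens decides how much data a given confidence level costs. In a linear model with Gaussian noise and an irrepresentable design, a well-tuned Lasso fails with exponentially small probability.

Zhang, Ray and Guo (2016) showed that the Lasso stays consistent on Gaussian features when the response passes through an unknown non-linear link. With penalty $n^k$, where $1/2<k<1$, their bound on the failure probability is at best $O(n^{1-2k})$. For linear links, they trace the gap with the classical rate to Chebyshev's inequality. This leaves open how much of the gap is real for non-linear links.

In this paper we compute the true rate. Let $P_n$ be the probability that no penalty at all gives the correct signs. Our central result is that, for the superlinear links $g$ specified in Section 2,
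$$-\log P_n\sim\frac12\inf_u\Big\{u^2+\kappa\Big(u+\frac{n\mu}{g(u)}\Big)^2\Big\}.$$
Here $\mu\neq0$ is the covariance of the response and the index, and $\kappa$ is a geometric constant that does not depend on the link. The infimum is the cost of one observation with an extreme index $u$. Such an observation adds noise, but it also carries information about the true direction, and the formula balances these two effects.

Changing the penalty does not cure the slow decay. For uncorrelated features, the same lower bound holds in the minimax sense for every method based on $X^TX$, $X^Ty$ and $y^Ty$. We also settle the worst case under the assumptions of Zhang et al. Their exponent $2k-1$ improves to $4k-1$ and no further. With arbitrary data-dependent tuning, the worst-case exponent is $3$.

Section 2 gives the model and related work. Section 3 contains the results and proofs. Section 4 evaluates them on examples, and Section 5 concludes.

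## 2. Definitions, Notation and Related Work

**Model setup.** We observe $n$ independent pairs with
$$y_i=g(x_i^Tw)+\epsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma),\quad\epsilon_i\sim\mathcal N(0,\sigma^2).$$
The noise is independent of $x_i\in\mathbb R^p$, $\sigma>0$, and $\Sigma$ is invertible. Absorbing a scale into $g$, we take $w^T\Sigma w=1$, so that $t_i=x_i^Tw$ is standard normal. The data matrix is $X$, and $t,y$ are the vectors of indices and responses.

The support $S$ of $w$ has size $q$, with $1\le q<p$. Put $s=\operatorname{sign}(w)$, $w_{\min}=\min_{i\in S}|w_i|$, and $\mu=E(t_1y_1)$ when it exists. The target pattern is $\operatorname{sign}(\mu w)$. Replacing $y$ by $-y$ if necessary, we take it to be $s$. The Lasso solution is
$$\hat w(\lambda)=\operatorname*{argmin}_v\ \|Xv-y\|^2+\lambda\|v\|_1 .$$

All model parameters are fixed as $n\to\infty$, except for $p$ in Theorem 3.9. Positive constants $c,C$ do not depend on $n$, and bounds are asserted for large $n$. We write $\bar\Phi$ for the standard normal tail.

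**Definition 2.1** (Failure probability). *$P_n$ is the probability that $\operatorname{sign}\hat w(\lambda)\ne s$ for every $\lambda>0$.*

Every tuning rule gets the signs wrong with probability at least $P_n$.

**Definition 2.2** (Least squares selector). *A least squares selector, or test, is a possibly randomized function of $(X^TX,X^Ty,y^Ty)$. It may depend on $n,q,\Sigma,g$ and $\sigma$.*

Examples are the Lasso, SCAD, MCP, forward selection and best subset selection, with fixed tuning or BIC.

For a matrix $A$, define the convex cone
$$\mathcal C(A)=\{Av+\lambda\zeta:\ \operatorname{sign}v=s,\ \lambda>0,\ \zeta_S=s_S,\ \|\zeta\|_\infty\le1\}.$$
By the optimality conditions, some penalty gives the signs $s$ exactly when $X^Ty\in\mathcal C(\hat\Sigma)$, where $\hat\Sigma=X^TX/n$.

**Definition 2.3** (Selection angle). *Let $\theta$ be the half-angle of the largest open circular cone with axis $e=\Sigma^{1/2}w$ inside $K=\Sigma^{-1/2}\mathcal C(\Sigma)$. Put $\kappa=\tan^2\theta$.*

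If $\Sigma=I$, then $K=\{b:\min_{i\in S}s_ib_i>\max_{j\notin S}|b_j|\}$. Hence $\sin\theta=w_{\min}/\sqrt2$ and
$$\kappa=\frac{w_{\min}^2}{2-w_{\min}^2}.\tag{1}$$

**Assumptions.** We always assume the strong irrepresentable condition
$$\|\Sigma_{S^cS}\Sigma_{SS}^{-1}s_S\|_\infty<1.$$
Two conditions on the link are used where stated.

- **(F)** $Ey_1^4<\infty$ and $\mu>0$.
- **(G)** $g$ is continuously differentiable, $|g'(u)|\le e^{o(u^2)}$ as $|u|\to\infty$, and $\mu>0$. The ratio $g(u)/u$ is eventually monotone in each of the directions $u\to\pm\infty$, and has an infinite limit in at least one.

Condition (G) implies (F). It covers all polynomials of degree at least two with $\mu>0$, and links such as $e^u$.

### 2.1. Related Work

Zhao and Yu (2006) and Wainwright (2009) proved sign consistency in the linear model. Brillinger (1982) showed that least squares estimates $\mu w$ under an unknown link. Plan and Vershynin (2015) and Thrampoulidis et al. (2015) extended this to estimation by the Lasso.

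The closest results are those of Zhang et al. (2016) and Neykov, Liu and Cai (2016). The latter allow growing $p$ and $q$, assume four moments, and obtain a failure bound containing the terms $1/n$ and $1/\log p$. Their guarantee remains in use (Xu et al., 2026). Their lower bounds concern the sample size needed for constant error probability, and do not give its rate of decay. They also propose transforming the response, and Goldstein et al. (2016) study estimation from heavy-tailed measurements. Bartolucci et al. (2026) study large deviations of the Lasso fit for a linear target by the replica method.

Several of our tools have earlier sources. The polyhedral form of Lasso selection events is used by Lee et al. (2016). Ke and Wang (2022) obtain error exponents in Gaussian linear models from distances to such regions. That one summand drives the large deviations of stretched exponential sums goes back to Nagaev (1969), and Lemma 3.3 is a version of the usual truncation argument. The rate in Theorem 3.5 is analogous to the moment formula of Latała (1997).

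## 3. Failure Probability of the Lasso

### 3.1. Theoretical preparations

We use the following facts about i.i.d. centered variables $\xi_i$ and a fixed $\delta>0$.

- If $\xi_1$ is sub-exponential, then $P(|\sum\xi_i|>\delta n)\le Ce^{-cn}$ (Bernstein's inequality).
- If $E|\xi_1|^a<\infty$ with $a>1$, then $P(|\sum\xi_i|>\delta n)=o(n^{1-a})$ (Baum & Katz, 1965).
- If $E|\xi_1|^a<\infty$ with $a>2$, then $P(|\sum\xi_i|>x)\le Cnx^{-a}+2e^{-cx^2/n}$ (Fuk & Nagaev, 1971).

We also use the Bretagnolle–Huber inequality: the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the divergence between the hypotheses (Tsybakov, 2009).

The first lemma reduces the Lasso path to a scalar sum. Let $z_i$ be standard normals, independent of each other and of $(t,y)$. Put
$$T=\frac{t^Ty}{\|y\|},\qquad Q_n(a)=P\Big(\sum_iy_i(\sqrt a\,t_i+z_i)\le0\Big)=E\,\bar\Phi(\sqrt a\,T).$$

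**Lemma 3.1.** *We have $0<\theta<\pi/2$. For any link and any $0<\kappa_-<\kappa<\kappa_+$,*
$$cQ_n(\kappa_+)-Ce^{-cn}\le P_n\le CQ_n(\kappa_-)+Ce^{-cn}.$$

*Proof.* A vector $b$ lies in $\mathcal C(A)$ if and only if, for some $\lambda>0$, the vector $v_S=A_{SS}^{-1}(b_S-\lambda s_S)$ has signs $s_S$ and $\|b_{S^c}-A_{S^cS}v_S\|_\infty\le\lambda$. At $A=\Sigma$, $b=\Sigma w$ and small $\lambda$, these inequalities are strict by irrepresentability. So $\theta>0$.

For $b=Av+\lambda\zeta\in\mathcal C(A)$ and $A$ near $\Sigma$,
$$s_S^TA_{SS}^{-1}b_S=\|v\|_1+\lambda s_S^TA_{SS}^{-1}s_S\ge c(\|v\|+\lambda)\ge c'\|b\|.\tag{2}$$
Thus $K$ contains no open half-space, and $\theta<\pi/2$.

The components of $\Sigma^{-1/2}x_i$ orthogonal to $e$ are independent of $(t,y)$. Hence
$$\Sigma^{-1/2}X^Ty=\|y\|(Te+Z),\tag{3}$$
where $Z$ is standard normal on $e^\perp$ and independent of $(t,y)$. Also $\|\hat\Sigma-\Sigma\|\le\delta$ except with probability $Ce^{-cn}$.

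*Upper bound.* The cone $\mathcal C(A)$ is the image of a fixed convex cone of triples $(v_S,\lambda,\lambda\zeta_{S^c})$ under a surjective linear map that is continuous in $A$. An interior point of $\mathcal C(\Sigma)$ has an interior preimage. So a whole neighborhood of it lies in $\mathcal C(A)$ for all $A$ near $\Sigma$.

Fix $\theta'<\theta$ with $\tan^2\theta'>\kappa_-$. By compactness, for small $\delta$ the path succeeds whenever $\|\hat\Sigma-\Sigma\|\le\delta$ and $\|Z\|<T\tan\theta'$. Take a sufficiently fine symmetric finite net $\{e_l\}$ of the unit sphere of $e^\perp$. If $\|Z\|\ge T\tan\theta'$, then $\sqrt{\kappa_-}T+e_l^TZ\le0$ for some $l$. Therefore
$$P(\|Z\|\ge T\tan\theta')\le CQ_n(\kappa_-).\tag{4}$$

*Lower bound.* Take a supporting hyperplane of $K$ at a boundary point at angle $\theta$ from $e$. Its inner unit normal is $\nu=e\sin\theta+e'\cos\theta$ for a unit vector $e'\perp e$. By (2), $\|v\|\le C\|b\|$, so replacing $Av$ by $\Sigma v$ moves $b$ by at most $C\delta\|b\|$. When $\|\hat\Sigma-\Sigma\|\le\delta$, success therefore requires
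$$\nu^T(Te+Z)\ge-C\delta\|Te+Z\|.$$

Write $Z=Z'e'+Z''$ with $Z''\perp e'$, and fix $a\in(\sqrt\kappa,\sqrt{\kappa_+})$. If $\|Z''\|\le1$ and $Z'\le-aT_+-1$, then
$$\nu^T(Te+Z)\le-c(|T|+|Z'|+1).$$
This rules out success for small $\delta$. Given $(t,y)$, this event has probability at least $c\bar\Phi(aT_++1)\ge c'\bar\Phi(\sqrt{\kappa_+}T)$. ∎

For uncorrelated features we need a version that is uniform in $p$. The *stopped Lasso* decreases $\lambda$ and returns the first model with exactly $q$ features.

**Lemma 3.2.** *Let $\Sigma=I$, $b=X^Ty/n$ and $\Delta=\min_{i\in S}s_ib_i-\max_{j\notin S}|b_j|$. Fix $\eta>0$. Outside an event of probability $Cpe^{-cn}$:*

- *if $\Delta>\eta\|b_S\|$, the stopped Lasso has signs $s$;*
- *if $\Delta<-\eta\|b_S\|$, no penalty gives the signs $s$.*

*For each $\kappa_-\in(0,\kappa)$, the stopped Lasso fails with probability at most $Cp(Q_n(\kappa_-)+e^{-cn})$. The constants do not depend on $p$.*

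*Proof.* Exclude the event that some entry of $\hat\Sigma-I$ in a column of $S$ exceeds $\delta$ in modulus. Let $v$ solve the Lasso restricted to $S$, with penalty $2n\lambda$. Then $v^T\hat\Sigma v\le b^Tv$, so $\|v\|\le2\|b_S\|$. For small $\delta$, the vector $\tilde b=b-(\hat\Sigma-I)v$ thus satisfies $\|\tilde b-b\|_\infty\le\eta\|b_S\|/2$ at every $\lambda$.

By the optimality conditions, $v_S$ is the soft thresholding of $\tilde b_S$ at level $\lambda$. Moreover $v$ solves the full problem exactly when $|\tilde b_j|\le\lambda$ for all $j\notin S$. The second claim follows.

If $\Delta>\eta\|b_S\|$, put $\lambda_0=\max_{j\notin S}|b_j|+\eta\|b_S\|/2$. For all $\lambda\ge\lambda_0$, the vector $v$ solves the full problem and has no wrong sign. At $\lambda_0$ it has $q$ non-zero entries. This proves the first claim.

Finally, take a union bound over $j\notin S$. For small $\eta$, (4) applied to the features $S\cup\{j\}$ gives $P(\min_is_ib_i-|b_j|\le\eta\|b_S\|)\le CQ_n(\kappa_-)$. ∎

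The next lemma shows that several extreme observations are no cheaper than one.

**Lemma 3.3.** *Let $v_i$ be i.i.d. standard normal vectors. Let $D\ge0$ satisfy $D(av)\ge a^2D(v)$ for all $a\ge1$. Let $x,J>0$ be such that $D(v)\ge x$ implies $\|v\|^2/2\ge J$. For $\eta\in(0,1)$ put $m_\eta=E[D(v_1)e^{(1-\eta)\|v_1\|^2/2}]$. Then for $0<\alpha\le1$,*
$$P\Big(\sum_{i\le n}D(v_i)\ge\alpha x\Big)\le\exp\{-(1-\eta)J(\alpha-nm_\eta/x)\}.$$

*Proof.* Let $W=\min(D,x)$. If $0<D(v)<x$, scaling $v$ by $\sqrt{x/D(v)}$ gives a point where $D\ge x$. Hence $JW(v)/x\le\|v\|^2/2$ for every $v$. With $\gamma=(1-\eta)J/x$,
$$Ee^{\gamma W}\le1+\gamma E(We^{\gamma W})\le e^{\gamma m_\eta}.$$
The event equals $\{\sum W(v_i)\ge\alpha x\}$. Apply Markov's inequality to $\exp(\gamma\sum W(v_i))$. ∎

Our lower bounds plant $\ell=o(n)$ extreme observations at the end of the sample. Fix a set $F\subset[1,2]$ of positive measure on which $g$ is bounded. Call the first $n-\ell$ observations *regular* if
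$$t_1,t_2\in F,\qquad y_1\in[1,2],\qquad y_2\in[-2,-1],\tag{5}$$
and their sums satisfy
$$\sum t_i^2=n-\ell+O(\sqrt n),\qquad\sum t_iy_i=n\mu+o(n),\qquad\sum y_i^2\asymp n.$$
Under (F), with suitable deterministic bounds for these error terms, this has probability at least $c$.

The last lemma turns a planted event into a bound for all least squares tests. Let $w'^T\Sigma w'=1$ and $w'\ne\pm w$, and put
$$\rho=w^T\Sigma w',\qquad\kappa_0=\frac{1-\rho}{1+\rho}.$$
Let $\mathcal E_n(w,w')$ be the smallest sum of error probabilities of a least squares test between $w$ and $w'$, with the same link under both.

**Lemma 3.4.** *Let $\Omega_n$ be an event determined by $(t,y)$ on which (5) holds and*
$$|T|\le\tau_n,\qquad\big|\|t\|^2-n\big|\le d_n,\qquad c\sqrt n\le\|y\|\le Y_n.$$
*If $\tau_n^2+d_n=o(n)$, then*
$$\mathcal E_n(w,w')\ge\frac{cP(\Omega_n)}{nY_n}\exp\Big\{-\frac{\kappa_0\tau_n^2}2-\frac{C(\tau_n^2+d_n)^2}n\Big\}.$$

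*Proof.* Let $t'=Xw'$. The remaining $p-2$ whitened features are independent of $(t,t',y)$ under both hypotheses. By rotation invariance, the least squares statistics can be simulated from the Gram matrix of $(t,t',y)$. So it suffices to treat tests that see $y$, $t^Tt'$ and
$$m=(\|t\|^2,t^Ty),\qquad m'=(\|t'\|^2,t'^Ty).$$

For fixed $y$, let $j(m,m')$ be the density of $(m,m')$ when $X$ is drawn independently of $y$. It is symmetric. Let $f$ be its marginal, and let $\pi_y$ be the density of $m$ given $y$ under $w$.

Under $w$ we have $t'=\rho t+\sqrt{1-\rho^2}\,z$. So the law of $(m',t^Tt')$ given $(t,y)$ depends only on $(m,y)$, and is the same as in the independent model. The likelihood ratios of the two hypotheses with respect to that model are therefore $\pi_y(m)/f(m)$ and $\pi_y(m')/f(m')$. The optimal error sum is the integral of their minimum.

Let $\omega=(y,t_3,\dots,t_n)$, and let $\pi_\omega$ be the density of $m$ given $\omega$. Since $\pi_y=E(\pi_\omega\mid y)$ and the minimum is concave,
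$$\mathcal E_n\ge E\iint\min\Big\{\frac{\pi_\omega(m)}{f(m)},\frac{\pi_\omega(m')}{f(m')}\Big\}\,j(m,m')\,dm\,dm'.\tag{6}$$

Fix $\omega$ with $P(\Omega_n\mid\omega)>0$. Such $\omega$ have total probability at least $P(\Omega_n)$. Since $\sigma>0$, the conditional density of $(t_1,t_2)$ is at least $c$ on $F^2$. The map $(t_1,t_2)\mapsto m$ is injective on $[1,2]^2$, and its Jacobian has modulus $2|t_1y_2-t_2y_1|\in[4,16]$. So $\pi_\omega\ge c$ on the image $B$ of $F^2$, which has area at least $c$ and diameter at most $C$.

Change coordinates from $m$ to $T=t^Ty/\|y\|$ and $V=\|t\|^2-T^2$, and likewise for $m'$. Then
$$f(m)=\|y\|^{-1}\varphi(T)\chi_{n-1}(V),$$
where $\varphi$ and $\chi_{n-1}$ are the normal and chi-squared densities. On $B$, $T$ varies by $O(n^{-1/2})$, while $T^2$ and $V$ vary by $O(1)$. Also $|V-n|\le\tau_n^2+d_n+C$. Hence $f$ varies by a bounded factor on $B$, and the integrand in (6) is at least $c\,j(m,m')/f(m)$ on $B^2$.

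The ratio $j(m,m')/f(m)$ is $\|y\|^{-1}$ times the product of two conditional densities.

- Given $T$, we have $T'\sim\mathcal N(\rho T,1-\rho^2)$. On $B^2$ this density is at least $ce^{-\kappa_0\tau_n^2/2}$.
- Given $V$, we have $V'=(\rho\sqrt V+\sqrt{1-\rho^2}\,\zeta)^2+(1-\rho^2)\Gamma$, with independent $\zeta\sim\mathcal N(0,1)$ and $\Gamma\sim\chi^2_{n-2}$. Restrict to $|\zeta|\le n^{-1/2}$. Then $V'=V+O(1)$ corresponds to $\Gamma=V+O(1)$. By Stirling's formula, the density of $V'$ there is at least $cn^{-1}e^{-C(V-n)^2/n}$.

Integrating over $B^2$ and $\omega$ proves the claim. ∎

### 3.2. Main Results

The order of $\log P_n$ depends only on the tail of the response. Define
$$H(h)=1-\log P(|y_1|\ge h),\qquad R_n=\inf_{h\ge1}\Big\{H(h)+\frac{n\sqrt{H(h)}}h\Big\}.$$

**Theorem 3.5** (Order of the exponent). *Under (F), $-\log P_n\asymp R_n$, and $\mathcal E_n(w,w')\ge e^{-CR_n}$ for each $w'$ as above. In particular, $P_n$ decays exponentially if and only if $y_1$ is sub-Gaussian.*

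*Proof.* Taking $h=1$ gives $R_n\le Cn$. Splitting at $h=\sqrt n$ and using Chebyshev's inequality gives $R_n\ge c\log n$. Also $R_n/n$ decreases to $\inf_{h\ge1}\sqrt{H(h)}/h$, which is positive exactly when $y_1$ is sub-Gaussian.

*Upper bound on $P_n$.* Let $B=\max(1,2n/R_n)\asymp n/R_n$. The definition of $R_n$, together with $H\ge1$, gives
$$H(h)\ge\min(R_n/2,\ h^2/B^2)\qquad(h>0).$$
Put $N=\sqrt{\kappa_-}t_1+z_1$ and $\xi=y_1N$. Then $E\xi>0$ and $E\xi^2<\infty$. For $x\le n$,
$$P(|\xi|>x)\le P(|y_1|\ge\sqrt{Bx})+P(|N|\ge\sqrt{x/B})\le Ce^{-cx/B}.$$
So $\bar\xi=\xi1\{|\xi|\le n\}$ satisfies $\|e^{\delta|\bar\xi|/B}-1\|_{L^2}\le C\delta$ for small $\delta$. Now use $e^{-a}\le1-a+|a|(e^{|a|}-1)$ and Cauchy–Schwarz. For a small fixed $\delta$,
$$Ee^{-\delta\bar\xi/B}\le1-\frac\delta B\big(E\bar\xi-C\delta\|\xi\|_{L^2}\big)\le e^{-c/B}.$$
The truncated sum is thus non-positive with probability at most $e^{-cR_n}$. The truncation costs
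$$nP(|\xi|>n)\le n(Ce^{-cR_n})^{1/2}(E\xi^2/n^2)^{1/2}\le Ce^{-cR_n/2}.$$
Lemma 3.1 completes the upper bound.

*Lower bounds when $R_n=o(n)$.* Choose $h$ with $H+n\sqrt H/h\le2R_n$, where $H=H(h)$. Let $\ell=\lceil n/(h\sqrt H)\rceil$, so that $\ell H\le2R_n$. For large $C$, the event
$$h\le|y_i|\le Ce^{H/2},\qquad|t_i|\le C\sqrt H$$
has probability at least $e^{-H}$. Let $\Omega_n$ require it for the last $\ell$ observations and require the others to be regular. Then $P(\Omega_n)\ge ce^{-2R_n}$. On $\Omega_n$,
$$|T|\le C\sqrt{\ell H}+\frac{Cn}{h\sqrt\ell}\le C'\sqrt{R_n}.$$
Also $|\|t\|^2-n|\le C(\sqrt n+R_n)$ and $\log\|y\|\le CR_n$. Lemmas 3.1 and 3.4 give both lower bounds.

*Lower bounds when $R_n\asymp n$.* The divergence between $w$ and $w'$ is $O(n)$, which bounds $\mathcal E_n$.

No path contains both $s$ and $-s$. Indeed, solutions $v,v'$ with these signs would satisfy $v'_S-v_S=a\hat\Sigma_{SS}^{-1}s_S$ with $a>0$, although $s^T(v'-v)<0$. So checking whether the path contains $s$ tests the link $g$ against $-g$ with error sum at most $2P_n$. Their divergence is $2nEg(t_1)^2/\sigma^2$, so $P_n\ge e^{-Cn}$. ∎

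For superlinear links we can find the constant. For $a,x>0$ put
$$I_a(x)=\frac12\inf_{u:\,g(u)\ne0}\Big\{u^2+a\Big(u+\frac x{g(u)}\Big)^2\Big\}.$$

**Theorem 3.6** (Exact exponent). *Under (G), $\log n\ll I_\kappa(n\mu)\ll n$, and*
$$P_n=\exp\{-(1+o(1))I_\kappa(n\mu)\}.$$
*Moreover, for each $w'$ as above,*
$$\mathcal E_n(w,w')\ge\exp\{-(1+o(1))I_{\kappa_0}(n\mu)\}.$$

*Proof.* Fix $a>0$ and write $I=I_a(n\mu)$. On a superlinear side, choose $u$ with $|ug(u)|=n\mu$. Then $u^2=o(n)$ and $I\le(1+4a)u^2/2=o(n)$.

Let $u_*$ attain $I$ to within $1$, and put $g_*=g(u_*)$. Then
$$u_*^2\le2I+2,\qquad n/|g_*|\le C\sqrt{I+1}.\tag{7}$$
Thus $|g_*|\gg\sqrt n$. Since $|g(u)|\le e^{o(u^2)}$, this forces $I\gg\log n$.

*Lower bounds.* Let $1/h=n+\max_{|u|\le|u_*|+1}|g'(u)|$, so that $\log(1/h)=o(I)$. Let $\Omega_n$ be the event that $|t_n-u_*|\le h$, $|\epsilon_n|\le1$, and the other observations are regular. Then
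$$P(\Omega_n)\ge\exp\{-u_*^2/2-o(I)\}.$$
On $\Omega_n$ we have $y_n=g_*+O(1)$ and $\|y\|=(1+o(1))|g_*|$. Also
$$t^Ty=n\mu+u_*g_*+o(n)+o(|g_*|).$$
By (7),
$$|T|\le\tau_n:=|u_*+n\mu/g_*|+o(\sqrt I),\qquad\tfrac12(u_*^2+a\tau_n^2)=(1+o(1))I.$$

For $a=\kappa$, use $Q_n(\kappa_+)\ge P(\Omega_n)\bar\Phi(\sqrt{\kappa_+}\tau_n)$ in Lemma 3.1, and let $\kappa_+\downarrow\kappa$. For $a=\kappa_0$, apply Lemma 3.4 with $d_n=C(\sqrt n+I)$ and $Y_n=2|g_*|$. Its correction terms are $o(I)$ in the exponent, since $\log|g_*|=o(I)$ and $\log n\ll I\ll n$.

*Upper bound.* Fix $\kappa_-<\kappa$ and a small $\eta>0$. Let $O$ be the union of those half-lines $(M,\infty)$ and $(-\infty,-M)$ on which $g$ is superlinear. For large $M$,
$$g(\beta u)/g(u)\ge\beta\qquad(u\in O,\ \beta\ge1).\tag{8}$$
Split $y_i=y_i^{\rm in}+y_i^{\rm out}$, where $y_i^{\rm out}=g(t_i)1\{t_i\in O\}$. Then $y_i^{\rm in}$ is sub-Gaussian, and $E(t_iy_i^{\rm in})\to\mu$ as $M\to\infty$. So for large $M$, except with probability $Ce^{-cn}$,
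$$\sum_iy_i^{\rm in}(t_i+z_i/\sqrt{\kappa_-})\ge(1-\eta)n\mu.$$
Put $D_0(u,z)=-g(u)(u+z/\sqrt{\kappa_-})$ and $D=(D_0)_+1\{u\in O\}$. It follows that
$$Q_n(\kappa_-)\le P\Big(\sum_iD(t_i,z_i)\ge(1-\eta)n\mu\Big)+Ce^{-cn}.$$

By (8), $D$ has the scaling property of Lemma 3.3. If $D(v)\ge n\mu$, then by continuity some point $(u,z)$ on the segment from $0$ to $v$ has $D_0(u,z)=n\mu$. At that point $z=-\sqrt{\kappa_-}(u+n\mu/g(u))$. Hence
$$\|v\|^2/2\ge I_{\kappa_-}(n\mu)\ge(\kappa_-/\kappa)I_\kappa(n\mu).$$
Since $|g(u)|\le e^{o(u^2)}$, dominated convergence gives $m_\eta\le\eta\mu$ for large $M$. Lemma 3.3 now yields
$$Q_n(\kappa_-)\le\exp\{-(1-\eta)(1-2\eta)(\kappa_-/\kappa)I_\kappa(n\mu)\}+Ce^{-cn}.\tag{9}$$
Apply Lemma 3.1, then let $\eta\downarrow0$ and $\kappa_-\uparrow\kappa$. ∎

**Corollary 3.6.1** (Polynomial links). *Let $g$ be a polynomial of degree $m\ge2$ with leading coefficient $a$ and $\mu\ne0$. Then*
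$$-\log P_n\sim\frac12\Big|\frac{n\mu}a\Big|^{2/(m+1)}\min_{u>0}\{u^2+\kappa(u\pm u^{-m})^2\}.$$
*The sign is plus if $m$ is odd and $a\mu>0$, and minus otherwise.*

*Proof.* Put $L=|n\mu/a|^{1/(m+1)}$. The choice $u=L$ gives $I_\kappa(n\mu)=O(L^2)$. By (7), near-minimizers have modulus of order $L$. In that range $g(u)\sim au^m$ uniformly. Substitute $Lu$ for $u$, and minimize over its sign. ∎

**Corollary 3.6.2** (Optimality among least squares selectors). *Assume (G) and $\Sigma=I$. Measure a selector by its largest probability of returning a wrong support, over all coordinate permutations of $w$. The infimum over least squares selectors is $\exp\{-(1+o(1))I_\kappa(n\mu)\}$. The stopped Lasso attains this exponent.*

*Proof.* Let $w'$ exchange a smallest non-zero entry of $w$ with a zero entry. Then $\rho=1-w_{\min}^2$, so $\kappa_0=\kappa$ by (1). Theorem 3.6 gives the lower bound. Lemma 3.2 and (9) give the upper bound. ∎

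The restriction to least squares selectors is essential. Clip the responses at a fixed level high enough to keep their covariance with $t_i$ positive. The proof of Lemma 3.1 applies unchanged, and Bernstein's inequality gives failure probability at most $Ce^{-cn}$. The exponential rate is lost when the raw data are compressed to $X^TX$, $X^Ty$ and $y^Ty$.

Faster links lead to polynomial rates. Define the moment index
$$r=\sup\{a\ge0:E|y_1|^a<\infty\}.$$

**Theorem 3.7** (Polynomial exponents).

*(a) If $r>1$ and $\mu>0$, then $\limsup_n\log P_n/\log n\le1-r$. For each $r\in(1,\infty)$, the link $g(u)=u+e^{u^2/(2r)}$ has moment index $r$, $\mu=1$ and $P_n=n^{1-r+o(1)}$.*

*(b) If $g$ is non-decreasing and non-constant, then, with no moment assumption,*
$$\limsup_{n\to\infty}\frac{\log P_n}{\log n}=1-(1+\kappa)\max(r,1).$$

*Proof.* By Lemma 3.1, it suffices to bound $Q_n(\kappa_\pm)$ and let $\kappa_\pm\to\kappa$. Put $N_i=\sqrt{\kappa_-}t_i+z_i$ and $\xi_i=y_iN_i$.

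(a) The variable $\xi_1$ has positive mean and all moments of order below $r$. The Baum–Katz bound gives the first claim.

In the example, put $u=\sqrt{2r\log n}$. With probability at least $cn\bar\Phi(u)=n^{1-r+o(1)}$, exactly one observation has $t_i\le-u$, it has $|\epsilon_i|\le1$, and the others contribute at most $2n$ to $t^Ty$. Then $t_iy_i\le-un/2$. So $T<0$ and $\bar\Phi(\sqrt{\kappa_+}T)\ge1/2$.

(b) Let $g_0=g-g(0)$ and $G(u)=\max(g_0(u),-g_0(-u))$ for $u\ge0$.

*Upper bound for $r\ge1$.* For $0<a<r$, monotonicity shows that $G(u)^a\bar\Phi(u)$ is bounded. Hence $G(u)\le C_ae^{u^2/(2a)}$ for every such $a$. Since $ug_0(u)\ge0$, the negative part of $g_0(t_1)N_1$ satisfies
$$E\big[(g_0(t_1)N_1)_-^{\,\beta}\mid t_1\big]\le CG(|t_1|)^\beta e^{-\kappa_-t_1^2/2}.$$
So $(\xi_1)_-$ has all moments of order $\beta<r(1+\kappa_-)$. Also $E\xi_1=\sqrt{\kappa_-}E(t_1g_0(t_1))\in(0,\infty]$. Apply the Baum–Katz bound to $\min(\xi_i,M)$ with $M$ large. This gives $Q_n(\kappa_-)=o(n^{1-\beta})$ for each such $\beta>1$.

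*Upper bound for $r<1$.* Choose $M\ge1$ so that $g$ is non-constant on $[-M,M]$. Write $g=g_1+g_2$, where $g_1(u)$ is $g$ evaluated at $u$ clipped to $[-M,M]$. By Bernstein's inequality, $\sum(g_1(t_i)+\epsilon_i)N_i>0$ except with probability $Ce^{-cn}$.

Order the observations with $t_i>M$ so that $t_{(1)}\ge t_{(2)}\ge\cdots$. The weights $g_2(t_{(j)})$ are non-negative and non-increasing. By summation by parts, $\sum_jg_2(t_{(j)})N_{(j)}\ge0$ unless some partial sum of the $N_{(j)}$ is negative. Given $t$, the $\ell$-th partial sum is negative with probability at most $\exp(-\kappa_-\ell t_{(\ell)}^2/2)$.

Fix $\eta\in(0,1)$. The number of indices above $\sqrt{2(1-\eta)\log n}$ is binomial with mean $n^{\eta+o(1)}$. It exceeds $2\log n$ except with superpolynomially small probability. The terms with $\ell\le2\log n$ then sum to $O(n^{-(1-\eta)\kappa_-})$. The others sum to $O(n^{-\kappa_-})$, since $t_{(\ell)}>1$. The side $t_i<-M$ is symmetric. Thus $Q_n(\kappa_-)\le n^{-\kappa_-+o(1)}$.

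*Lower bound.* Assume $r<\infty$ and fix $a>\max(r,1)$. The function $\psi(u)=G(u)e^{-u^2/(2a)}$ is locally bounded. It is unbounded, since otherwise $r\ge a$. So there are arbitrarily large $u$ with $\psi(u)\ge1$ and $\psi(u)\ge\frac12\sup_{[0,u]}\psi$. For such $u$, take $n=\lfloor e^{u^2/(2a)}\rfloor$. Then $n\bar\Phi(u)\to0$, and
$$E\big[|t_1y_1|;\,|t_1|\le u\big]\le C+2\psi(u)E\big(|t_1|e^{t_1^2/(2a)}\big)\le C'G(u)/n.$$

Consider the event that one observation has $u<|t_i|\le u+1$, on the side attaining $G(u)$, and $|\epsilon_i|\le1$. Require the others to have $|t_j|\le u$ and $\sum|t_jy_j|\le CG(u)$. By Markov's inequality, for large $C$ this has probability at least $ne^{-(1+o(1))u^2/2}$. On this event $|y_i|\ge G(u)/2$, so $T\le u+C'$. Therefore $Q_n(\kappa_+)\ge n^{1-a(1+\kappa_+)+o(1)}$ along these $n$. ∎

For $r>4$, the link in (a) meets every assumption of Zhang et al. The best exponent valid for all their links is therefore $3$, whatever the tuning. For monotone links it is $3+4\kappa$. Their own deterministic tuning gives less.

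**Proposition 3.8.** *Let $2<r\le\infty$, $\mu>0$, and $\lambda_n=n^k$ with $1/2<k<1$. Then*
$$\limsup_{n\to\infty}\frac{\log P(\operatorname{sign}\hat w(\lambda_n)\ne s)}{\log n}=1-rk.$$

*Proof.* The vector $d=X^T(y-\mu t)$ is a sum of centered i.i.d. vectors with all moments of order below $r$. Suppose $\|\hat\Sigma-\Sigma\|\le\delta$ and $\|d\|\le\delta\lambda_n$. Then
$$v_S=\mu w_S+(n\hat\Sigma_{SS})^{-1}(d_S-\lambda_ns_S/2)$$
has signs $s_S$. For small $\delta$, irrepresentability gives
$$|d_j-\hat\Sigma_{jS}\hat\Sigma_{SS}^{-1}(d_S-\lambda_ns_S/2)|<\lambda_n/2\qquad(j\notin S).$$
So $v$ is the Lasso solution. The Fuk–Nagaev inequality gives the upper bound.

For the lower bound, fix $a>r$. Then $P(|y_1|\ge\lambda_n)\ge\lambda_n^{-a}$ for infinitely many $n$. For these $n$, the following hold together with probability at least $cn\lambda_n^{-a}$:

- exactly one observation has $|y_i|\ge\lambda_n$, and it has $\|x_i\|\le\log n$;
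- the others satisfy $\sum x_lx_l^T\succeq cnI$ and $\|\sum x_ly_l\|\le Cn$.

The projection of $y$ on the columns of $X$ then has norm at most $C(|y_i|\log n+n)/\sqrt n=o(|y_i|)$. So the residual $\hat e$ of the Lasso restricted to $S$ satisfies $\|\hat e\|\ge\lambda_n/2$.

This last event is determined by $(X_S,y)$. Fix $j\notin S$. Given $(X_S,y)$, the product $X_j^T\hat e$ is normal with standard deviation at least $c\|\hat e\|$. On that event, it therefore violates $|X_j^T\hat e|\le\lambda_n/2$ with probability at least $c$. ∎

**Extension to more features than samples.** For uncorrelated features, Theorem 3.6 persists far beyond $p=n$. For still larger $p$, a different exponent takes over.

**Theorem 3.9.** *Assume (G) and $\Sigma=I$. Keep $q$ and $w_S$ fixed, let $p>q$ depend on $n$, and put $I_n=I_\kappa(n\mu)$ with $\kappa$ as in (1).*

*(a) If $\log p=o(I_n)$, then $-\log P_n\sim I_n$.*

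*(b) If $I_n\ll\log p\ll n$, then $-\log P_n\sim u_n^2/2$, where*
$$u_n=\min\Big\{|u|:\ |g(u)|\ge\frac{n\mu w_{\min}}{\sqrt{2\log p}}\Big\}.$$

*Proof.* (a) The upper bound follows from Lemma 3.2 and (9). A successful path remains successful when irrelevant features are deleted. So Theorem 3.6 with $q+1$ features gives the lower bound.

(b) Put $L=\sqrt{2\log p}$, $\tau=L/w_{\min}$ and $h_n=n\mu/\tau$. Then $\sqrt n\ll h_n\ll n/\sqrt{I_n}$. By (7) and the growth bound on $g$,
$$\log n\ll u_n^2\le2I_n+2\ll L^2.$$
Events of probability $p^{-c}$ or $Cpe^{-cn}$ are thus negligible.

Fix a small $\eta>0$. In (3), the entries of $Z_{S^c}$ are i.i.d. standard normals. Outside a negligible event, $\|Z_S\|\le\eta L$ and $\big|\|Z_{S^c}\|_\infty-L\big|\le\eta L$. By Lemma 3.2, outside a further negligible event, the path succeeds if $T\ge(1+C_0\eta)\tau$ and fails if $|T|\le(1-C_0\eta)\tau$. Here $C_0$ depends only on $w_S$.

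For the lower bound, note that $u_n$ is attained on a superlinear side, since $h_n\gg u_n$. Put $\beta=1+2C_0\eta$. Plant $t_n$ on that side with $|t_n|\in[\beta u_n,\beta u_n+1]$ and $|\epsilon_n|\le1$, and let the other observations be regular. By (8), $|y_n|\ge\beta h_n-1$. So $|T|\le\tau/\beta+o(\tau)\le(1-C_0\eta)\tau$. This event has probability $\exp\{-(\beta^2+o(1))u_n^2/2\}$.

For the upper bound, split $y$ as in Theorem 3.6. For large $M$, outside a negligible event,
$$t^Ty^{\rm in}\ge(1-\eta)n\mu,\qquad\|y^{\rm in}\|\le C\sqrt n=o(h_n).$$
Then $T<(1+C_0\eta)\tau$ implies
$$\sum_i|t_iy_i^{\rm out}|\ge\eta n\mu\qquad\text{or}\qquad\|y^{\rm out}\|^2\ge(1-C_1\eta)h_n^2,$$
where $C_1$ depends only on $w_S$.

Apply Lemma 3.3 to the first event with $D(u)=|ug(u)|1_O(u)$ and $x=\eta n\mu$. Apply it to the second with $D(u)=g(u)^21_O(u)$ and $x=h_n^2$. In both cases $D(u)\ge x$ forces $|u|\ge u_n$. For the first, this uses $u_nh_n=o(n)$. In both cases $nm_\eta/x\le\eta$ for large $M$ and $n$. Hence $P_n\le\exp\{-(1-O(\eta))u_n^2/2\}$. Let $\eta\downarrow0$. ∎

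## 4. Examples

We evaluate the results on test links of Zhang et al. Take $\Sigma=I$, a fixed $p>10$, and ten relevant features with equal weights, so that $\kappa=1/19$. The entries are asymptotic values computed from Theorems 3.5 and 3.6, with decimals rounded. No simulation is involved.

| Link $g(u)$ | $-\log P_n$ |
|---|---|
| $u+1$ | $\Theta(n)$ |
| $\sin(mu)+\dots+\sin u+1$ | $\Theta(n)$ |
| $u^2+u+1$ | $0.288\,n^{2/3}$ |
| $u^3+u^2+u+1$ | $1.037\,n^{1/2}$ |
| $\cos u+(1+e^{-u})^{-1}-u^3-2$ | $0.87\,n^{1/2}$ |
| $u^2+e^u+2$ | $\frac{10}{19}\log^2n$ |

The fifth row follows by the proof of Corollary 3.6.1, with $\mu\approx-2.79$. In the last row, the choice $u=\log n$ and (7) give $I_\kappa(n\mu)\sim\frac12(1+\kappa)\log^2n$. In the last four rows the noise level $\sigma$ does not enter the exponent.

Faster links fall under Theorem 3.7. The smooth convex link $u+e^{u^2/9}$ satisfies the assumptions of Zhang et al. and has $P_n=n^{-7/2+o(1)}$. The increasing link $e^{u^3}$ has no moments of positive order. Its failure probability still tends to zero, but equals $n^{-1/19+o(1)}$ along a subsequence.

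## 5. Conclusion

For Gaussian features and noise, under irrepresentability and (F), the Lasso keeps its exponential error rate exactly when the response is sub-Gaussian. For links satisfying (G), the exponent is the cost of one extreme observation. When the features are also uncorrelated, no least squares selector has a better minimax exponent. Under the assumptions of Zhang et al., the worst-case polynomial exponent is $4k-1$ for the penalty $n^k$ and $3$ for the best tuning.

We have not determined the constant for sub-Gaussian responses, the constant in the window $\log p\asymp I_n$, or the behavior when the number of relevant features grows.
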